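# The Optimal Regret of Multi-armed Bandits with an Arbitrary Budget of Additional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bernoulli multi-armed bandits in which the decision maker may make up to $b(t)$ additional observations during the first $t$ rounds. The known asymptotic theory depends on the function $b$ only through the limit of $b(t)/\log t$. We determine the optimal regret for every budget function, observation cost and horizon, among algorithms with polylogarithmic finite-time guarantees. It equals an explicit quantity $\Phi$, built from the expected maximal excess of Brownian motions over the budget, up to an error $O(\log^3(2+\Phi))$ that is uniform in the budget and the horizon. A new algorithm, KL-UCB-PL, attains this value. We deduce a series test that decides, for every budget function, whether bounded regret is possible. The threshold is $C\log t+\sqrt{V\log t\log\log t}$, where $C\log t$ is the Lai–Robbins number of observations and $V$ is an explicit variance. At the budget $C\log t$ itself, the optimal regret grows as $\sqrt{\log T}$, with a constant that we identify.

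## 1 INTRODUCTION

Lai and Robbins [13] showed that a good multi-armed bandit (MAB) algorithm must sample each suboptimal arm $a$ about $\log t/d_a$ times in $t$ rounds, where $d_a$ is a Kullback–Leibler divergence. In the classical problem, each of these samples is paid for in regret. In applications such as rate adaptation and online advertising, some can instead be obtained from probes or test traffic.

Yun, Proutiere, Ahn, Shin and Yi [16] model this by a cumulative budget $b(t)$ of *additional observations*, which may be saved for later rounds. They identify the coefficient of $\log T$ in the optimal regret as a function of $B=\lim_t b(t)/\log t$. For free observations, this coefficient vanishes once $B$ reaches $C=\sum_a1/d_a$. It therefore gives no information about the size of the regret for the budgets that help most.

This paper asks: *what is the optimal regret for a given budget function, and exactly which budget functions make it bounded?* The answer requires more than the mean number of samples. The number that an algorithm needs is random, and a play forced by a temporary shortage of budget is never refunded. The regret is thus governed by the largest shortage that ever occurs.

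### 1.1 Contributions

We first prove a lower bound $\Phi-K\log(2+\Phi)$ on the regret, where $\Phi$ is defined in (3) and $K$ depends on neither the budget nor the horizon. It applies to every *regular* algorithm, meaning one whose regret is polynomially bounded in $\log t$ and the inverse gap. We then design KL-UCB-PL, a regular algorithm with regret at most $\Phi+K\log^3(2+\Phi)$. Because the errors are measured against $\Phi$ rather than $\log T$, these bounds remain informative at an infinite horizon.

We next give a necessary and sufficient condition for bounded regret, with no smoothness assumption on $b$. One algorithm, which knows neither the instance nor a horizon, has bounded regret whenever the condition holds. We also show that the condition is no longer necessary if regularity is weakened to uniform goodness. Table 1 lists some consequences.

### 1.2 Related Work

The closest work is [16]. Besides the first-order result above, it states that the regret is bounded when observations are free and $B>C$, and a remark there includes $B=C$. The argument given is that suboptimal plays stop after an almost surely finite time. Section 5 shows that this property and bounded expected regret can differ near the threshold.

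Degenne, Garcelon and Perchet [4] study free observations that arrive at frequency $\varepsilon$ and are used on arrival. They find the optimal regret up to constant factors and doubly logarithmic terms. We borrow from them the idea of maximizing a lower bound over intermediate times. Finite-time assumptions like our regularity appear in [4, 9]. Hou, Zhong and Tan [10] obtain first-order bounds in a different model, where all free exploration precedes the first play.

**Table 1.** Regret with free observations. Here $\Delta$ is the smallest gap, $V$ is defined in Section 3.1, and the last two rows concern total regret as $\varepsilon\to0$.

| budget $b(t)$ | earlier work | this paper (regular algorithms) |
|---|---|---|
| arbitrary | – | $\Phi+O(\log^3(2+\Phi))$ |
| $C\log t$ | $o(\log T)$ [16] | $\sim\Delta\sqrt{2V\log T/\pi}$ |
| $C\log t+\gamma\sqrt{V\log t\log\log t}$ | $o(\log T)$ [16] | bounded iff $\gamma>1$ |
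| $(C+\varepsilon)\log t$ | bounded [16] | $\sim\Delta V/(2\varepsilon)$ |
| $\varepsilon t$ | order $\sum_a\Delta_a^{-1}\log\frac1\varepsilon$, without saving [4] | $\sim\sum_a\frac{\Delta_a}{d_a}\log\frac1\varepsilon$ |

Several ingredients have precedents. Fan and Glynn [6] prove central limit theorems, at scale $\sqrt{\log T}$, for UCB and Thompson sampling in the classical problem. We need a pathwise lower bound for all regular algorithms, for which we use the approximation of renewal processes from [3]. Our spending rule is a form of protection level [15]. It is related to the multi-secretary policy of Arlotto and Gurvich [2] and to the logarithmic buffers of [1]. In our setting, the demand is generated by the learning process and its rates are unknown. Lemma 3.5 uses the link between perturbations of a maximum and its location, as in [14]. The proof of the series test follows the blocking method of Erdős [5].

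### 1.3 Organization

Section 2 defines the model. Section 3 determines the optimal regret, and Section 4 characterizes bounded regret. Section 5 treats specific budgets, and Section 6 concludes.

## 2 PROBLEM FORMULATION

There are $N\ge2$ arms with Bernoulli rewards, independent across arms and rounds. An *instance* is a vector of means $\boldsymbol\mu\in(0,1)^N$ with a unique largest entry. For the analysis, we label the arms so that $\mu_1\le\dots\le\mu_{N-1}<\mu_N$. Put $\Delta_a=\mu_N-\mu_a$ and $\Delta=\Delta_{N-1}$.

In each round, the algorithm uses the past to choose one arm to play and a set of other arms to observe. Let $A_a(t)$ and $F_a(t)$ count the plays and additional observations of arm $a$ up to round $t$. Write
$$O_a=A_a+F_a,\qquad F=\sum_aF_a,\qquad A_{\le k}=\sum_{a\le k}A_a .$$
The *budget* is any known nondecreasing function $b:\mathbb N\to[0,\infty)$, and we require $F(t)\le b(t)$ for all $t$. Each additional observation costs $c\ge0$. The regret is
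$$R(T)=\sum_a\Delta_a\,\mathbb E A_a(T)+c\,\mathbb EF(T),\qquad R(\infty)=\lim_{T\to\infty}R(T).$$
With $\delta_k=(\Delta_k-c)^+-(\Delta_{k+1}-c)^+\ge0$, summation by parts gives
$$R(T)=\sum_{a<N}\min(\Delta_a,c)\,\mathbb EO_a(T)+\sum_{k<N}\delta_k\,\mathbb EA_{\le k}(T)+\sum_{a\le N}(c-\Delta_a)^+\,\mathbb EF_a(T).\tag{1}$$

An algorithm is *uniformly good* if $R(T)=o(T^\alpha)$ for every instance and every $\alpha>0$. It is *$p$-regular* if
$$R(t)\le\big(2\log(et)/\Delta\big)^p\quad\text{for every instance and every }t\ge1,$$
and *regular* if this holds for some $p$. The usual finite-time bounds for UCB algorithms imply regularity.

We write $KL(\cdot\|\cdot)$ for the Bernoulli divergence, $W$ for a standard Brownian motion, and $G$ for a standard normal variable. We also set
$$\lambda(s)=\log(e+s),\qquad \ell(t)=\lambda(\log t).$$

## 3 REGRET UNDER AN ARBITRARY BUDGET

In this section, we state the lower bound, present an algorithm that matches it, and then prove both results.

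### 3.1 Regret Lower Bound

For $a<N$, the log-likelihood ratio of $\mu_a$ against $\mu_N$, evaluated at one reward of arm $a$, has mean and variance
$$d_a=KL(\mu_a\|\mu_N),\qquad v_a=\mu_a(1-\mu_a)\log^2\frac{\mu_N(1-\mu_a)}{\mu_a(1-\mu_N)}.$$
Let $C_k=\sum_{a\le k}1/d_a$ and $V_k=\sum_{a\le k}v_a/d_a^3$, with $C_0=0$, $C=C_{N-1}$ and $V=V_{N-1}$. Define
$$\Psi_k(T)=\mathbb E\max_{1\le t\le T}\Big(C_k\log t+\sqrt{V_k}\,W(\log t)-b(t)\Big)^+,\tag{2}$$
$$\Phi(T)=\sum_{a<N}\frac{\min(\Delta_a,c)}{d_a}\log T+\sum_{k<N}\delta_k\Psi_k(T).\tag{3}$$
Values at $T=\infty$ are defined as limits.

**Theorem 3.1.** *For every $\boldsymbol\mu$, $c$ and $p$, there is a constant $K$ such that, for every budget function, every $p$-regular algorithm and every finite $T$,*
$$R(T)\ge\Phi(T)-K\log(2+\Phi(T)).$$

The proof is in Section 3.3. It shows that the $k$ worst arms together need about $C_k\log t+\sqrt{V_k}W(\log t)$ samples by round $t$, simultaneously for all $t$. Any excess over $b(t)$ must come from plays.

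### 3.2 KL-UCB-PL Algorithm

The algorithm runs KL-UCB [8] internally to decide which arm to sample. We call this arm the *request*. A separate rule decides whether to serve the request from the budget. It does so only if enough budget remains for the predicted requests of all worse arms, at every future round up to a planning horizon.

---

**KL-UCB-PL** (KL-UCB with protection levels)

**Input:** $b$, $c$, and a planning horizon $H\in\mathbb N\cup\{\infty\}$.

Let $n_a(t)$ be the number of requests of $a$ up to round $t$. Let $\hat\mu_a$ be the mean reward at the past requests of $a$; other rewards are ignored. Put $f(t)=\log t+4\ell(t)$.

In rounds $t\le N$, set $J_t=L_t=t$, and request and play this arm. In rounds $t>N$:

**Step 1: Make a request.** Request an arm $J_t$ maximizing
$$I_a(t)=\max\{q\in[\hat\mu_a,1]:n_a(t-1)KL(\hat\mu_a\|q)\le f(t)\}.$$
Let the *leader* $L_t$ maximize $n_a(t-1)$.

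**Step 2: Test the cost.** If $\hat\mu_{L_t}-\hat\mu_{J_t}\le c$, play $J_t$ and end the round.

**Step 3: Test the budget.** Set
$$\mathcal Q_t=\Big\{a:\hat\mu_a<\hat\mu_{J_t}-\frac1{\ell(t)}\Big\},\qquad\rho_t=\sum_{a\in\mathcal Q_t}\Big(\frac1{KL(\hat\mu_a\|\hat\mu_{L_t})}+\frac1{\ell(t)}\Big).$$
If
$$F(t-1)+1+|\mathcal Q_t|\,\ell(t)^3+\rho_t\log(u/t)\le b(u)\quad\text{for all integers }t\le u\le\max(t,H),\tag{4}$$
play $L_t$ and additionally observe $J_t$. Otherwise, play $J_t$.

---

Taking $u=t$ in (4) shows that the budget is respected.

**Theorem 3.2.** *KL-UCB-PL is $p$-regular, with $p$ depending only on $N$. Moreover:*

*i) There is $K=K(\boldsymbol\mu,c)$ such that, for every $b$ and every $H\le\infty$ with $\Phi(H)<\infty$,*
$$R(H)\le\Phi(H)+K\log^3(2+\Phi(H)).$$

*ii) Suppose that $H=\infty$ and $b(u)-b(t)\ge B_0\log(u/t)-B_1$ for all $u\ge t$, where $B_0>C_{N-2}$. Then $R(T)\le\Phi(T)+K\log^3(2+\Phi(T))$ for all finite $T$, with $K=K(\boldsymbol\mu,c,B_0,B_1)$.*

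*iii) Suppose that $H=\infty$ and $b(t)/\log t\to B\in[0,\infty]$. Then*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a<N}\frac{\min(\Delta_a,c)}{d_a}+\sum_{k<N}\delta_k(C_k-B)^+ .$$

Part (i) matches Theorem 3.1 for every budget function. Part (ii) shows that no horizon is needed for steadily growing budgets near or above $C\log t$. The constant in (iii) is the one in the lower bound of [16], so the horizon-free version is also asymptotically optimal in their sense.

### 3.3 Proof of Theorem 3.1

**Conventions.** The letter $K$ denotes constants depending only on $\boldsymbol\mu$, $c$ and $p$. The letter $\Xi$ denotes nonnegative random variables with $\mathbb E\Xi\le K$. Both may change from line to line.

A statement about $s\ge0$ holds *eventually* if it holds for all $s\ge\Xi$. For a statement about a round $t$, we take $s=\log t$. Thus the word includes an integrability requirement. It suffices that, for each integer $m\ge1$, the statement fails somewhere in $[m,m+1]$ with probability at most $Km^{-3}$.

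We often use the identity
$$\mathbb P\Big(\sup_{s\ge0}(W(s)-\eta s)>x\Big)=e^{-2\eta x}\qquad(\eta,x>0).\tag{5}$$

Realize the successive observations of arm $a$ as an i.i.d. sequence $X_{a,1},X_{a,2},\dots$, with running means $\bar X_{a,n}$. For $a<N$, let $\Lambda_a(0)=0$ and
$$\Lambda_a(n)=n\big[KL(\bar X_{a,n}\|\mu_N)-KL(\bar X_{a,n}\|\mu_a)\big],\qquad\nu_a(x)=\min\{n:\Lambda_a(n)>x\}.$$
Then $\Lambda_a$ is the log-likelihood ratio of $\mu_a$ against $\mu_N$. It is a random walk with bounded steps of mean $d_a$ and variance $v_a$. The following coupling is proved in Appendix A.

**Lemma 3.3.** *On an extension of the probability space, there are independent standard Brownian motions $W_a$, $a<N$, such that $Y_a(s)=s/d_a+\sqrt{v_a/d_a^3}\,W_a(s)$ has the following properties. For each fixed $\gamma$, with constants that may depend on $\gamma$, eventually*
$$|\nu_a(x)-Y_a(s)|\le K\lambda(s)\quad\text{whenever }|x-s|\le\gamma\lambda(s),\tag{6}$$
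$$\Big|Y_a(s')-Y_a(s)-\frac{s'-s}{d_a}\Big|\le\frac{s'-s}{8\lambda(s)}+K\lambda(s)^2\quad\text{for all }s'\ge s.\tag{7}$$
*In addition,*
$$|Y_a(s)-s/d_a|\le s/(2d_a)+\Xi\quad\text{for all }s\ge0.\tag{8}$$

Put $S_k=\sum_{a\le k}Y_a$. This process has the law of $C_ks+\sqrt{V_k}W(s)$. We use the coupling only pathwise, so it need not be adapted to the algorithm.

**Lemma 3.4.** *Under a $p$-regular algorithm, eventually $O_a(t)\ge Y_a(\log t)-K\ell(t)$ for every $a<N$.*

*Proof.* Let $m$ be a large integer, $t_m=\lceil e^m\rceil$, and $x_m=m-(2p+4)\log m$. Consider the event
$$E=\{\Lambda_a(O_a(t_m))\le x_m,\ \ O_a(t_m)\le2m/d_a\}.$$
Let $\tilde{\mathbb P}$ be the law obtained by replacing $\mu_a$ with $\mu_N+1/m$. In that instance, $a$ is optimal and the smallest gap is $1/m$. On $E$, other arms are played at least $t_m/2$ times. Regularity and Markov's inequality give $\tilde{\mathbb P}(E)\le Km^{2p+1}e^{-m}$.

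The log-likelihood ratio of $\mathbb P$ against $\tilde{\mathbb P}$ after $t_m$ rounds is at most $\Lambda_a(O_a(t_m))+KO_a(t_m)/m$. On $E$, this is at most $x_m+K$. Hence
$$\mathbb P(E)\le e^{x_m+K}\,\tilde{\mathbb P}(E)\le Km^{-3}.$$

If $O_a(t_m)<\nu_a(x_m)$, then either $E$ occurs or $\nu_a(m)>2m/d_a$. The latter has exponentially small probability by Hoeffding's inequality. So, outside an event of probability $Km^{-3}$, we have $O_a(t)\ge\nu_a(x_m)$ whenever $\log t\in[m,m+1]$. Now apply (6). ∎

The error $\ell(t)$ is unbounded, while $\Psi_k$ may be bounded. The next lemma shows that such errors are harmless for every budget.

**Lemma 3.5.** *Fix $\kappa>0$ and $\alpha\ge1$. There is $K'=K'(V_k,\kappa,\alpha)$ such that, for all $b$ and $T\le\infty$ with $\Psi_k(T)<\infty$,*
$$\Big|\,\mathbb E\sup_{t\le T}\big(S_k(\log t)-b(t)\pm\kappa\ell(t)^\alpha\big)^+-\Psi_k(T)\Big|\le K'\log^\alpha(2+\Psi_k(T)).$$

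*Proof.* By monotone convergence, we may take $T$ finite. For arbitrary real numbers $g_t$, let
$$Z=\max_{t\le T}\big(\sqrt{V_k}\,W(\log t)-g_t\big)^+ .$$
Let $\theta$ be the logarithm of the first maximizer if $Z>0$, and $\theta=0$ otherwise. We claim that
$$\mathbb E\,\theta^{1/4}\le K_0(1+\mathbb EZ),\tag{9}$$
where $K_0\ge1$ depends only on $V_k$.

Fix $s\ge1$. Write $W(r)=G\min(r,s)/\sqrt s+W^\perp(r)$, where $G=W(s)/\sqrt s$ is independent of $W^\perp$. The function $\varphi(x)=\mathbb E[Z\mid G=x]$ is nonnegative, convex and $\sqrt{V_ks}$-Lipschitz. In particular, $\varphi(0)\le\mathbb EZ$. On $\{\theta\ge s\}$, increasing $G$ by one makes $Z$ at least $\sqrt{V_ks}$. Therefore
$$\sqrt{V_ks}\;\mathbb P(\theta\ge s)\le\mathbb E\varphi(G+1)=\mathbb E\big[\varphi(G)e^{G-1/2}\big].$$
The event $\{G\le\frac18\log s\}$ contributes at most $s^{1/8}\mathbb EZ$. On its complement, $\varphi(G)\le\mathbb EZ+\sqrt{V_k}\,Ge^{4G}$, so the contribution is $O(1+\mathbb EZ)$. Thus $\mathbb P(\theta\ge s)=O(s^{-3/8}(1+\mathbb EZ))$. Integrating against $s^{-3/4}\,ds$ proves (9).

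Now let $\psi(\varepsilon)$ be the expectation in (2) with $\varepsilon(\log t)^{1/4}$ added inside the parentheses. Evaluating at the maximizer of the larger expression and using (9), we get, for $\varepsilon>0$,
$$\psi(\varepsilon)-\psi(0)\le\varepsilon K_0(1+\psi(\varepsilon)),\qquad\psi(0)-\psi(-\varepsilon)\le\varepsilon K_0(1+\psi(0)).$$
For $\varepsilon=1/(2K_0(1+\psi(0)))$, both differences are at most $1$. Finally,
$$\kappa\lambda(s)^\alpha\le\varepsilon s^{1/4}+K'\log^\alpha(1/\varepsilon)\quad\text{for all }s\ge0.$$
Indeed, $\varepsilon s^{1/4}\ge s^{1/8}$ for $s\ge\varepsilon^{-8}$, and the last term covers smaller $s$. The lemma follows. ∎

We can now prove the theorem. By Lemma 3.4 and (8),
$$O_a(t)\ge Y_a(\log t)-K\ell(t)-\Xi\quad\text{for all }t\ge1.$$
For $t\le T$, we have $A_{\le k}(T)\ge\sum_{a\le k}O_a(t)-b(t)$. Hence
$$A_{\le k}(T)\ge\max_{t\le T}\big(S_k(\log t)-b(t)-K\ell(t)\big)^+-\Xi .$$
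Lemma 3.5 gives $\mathbb EA_{\le k}(T)\ge\Psi_k(T)-K\log(2+\Psi_k(T))$. Also, $\mathbb EO_a(T)\ge\log T/d_a-K\ell(T)$.

Insert these bounds in (1). If $\delta_k>0$, then $\Psi_k\le\Phi/\delta_k$. If $c>0$, then $\ell(T)\le K\log(2+\Phi(T))$, and if $c=0$, the first sum in (1) vanishes. This proves Theorem 3.1. ∎

### 3.4 Proof of Theorem 3.2

The requests form a run of KL-UCB on a classical bandit, whatever $b$, $c$ and $H$ are. In this section, $X_{a,n}$ is the reward at the $n$-th request of $a$, and Lemma 3.3 is applied to these sequences. We use the following inequality [7, Theorem 1], for $m\ge2$ and $x>1$:
$$\mathbb P\big(\exists n\le m:\ nKL(\bar X_{N,n}\|\mu_N)\ge x\big)\le2e\lceil x\log m\rceil e^{-x}.\tag{10}$$
Let $D_k=\sum_{a\le k}n_a$, and let $\tau$ be the last round with $L_t\ne N$.

**Lemma 3.6.** *(a) For a constant $K_N$ depending only on $N$,*
$$\mathbb E\tau\le K_N\Delta^{-4},\qquad\mathbb ED_{N-1}(t)\le K_N\Delta^{-4}\log(et).$$
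*(b) Eventually $L_t=N$, every estimate used in round $t$ satisfies $|\hat\mu_a-\mu_a|\le(\log t)^{-1/3}$, and*
$$|n_a(t)-Y_a(\log t)|\le K\ell(t)\quad\text{for all }a<N.\tag{11}$$

*Proof.* (a) Let $\tau_0$ be the last round $t>N$ with $I_N(t)<\mu_N$, or $N$ if there is none. By (10), such a round lies in $[2^j,2^{j+1})$ with probability $O(j^{-2}2^{-j})$. Hence $\mathbb E\tau_0\le N+O(1)$.

For $a<N$, let $\tau_a$ be the last $n$ with $\bar X_{a,n}>\mu_a+\Delta/2$, or $0$ if there is none. Hoeffding's inequality gives $\mathbb E\tau_a\le\sum_nne^{-n\Delta^2/2}\le4\Delta^{-4}$. A request of $a$ after round $\tau_0$ requires $I_a(t)\ge\mu_N$. By Pinsker's inequality,
$$n_a(t)\le\tau_0+\tau_a+1+2f(t)/\Delta^2 .$$
This proves the second bound. If $t>N$ and $L_t\ne N$, then $D_{N-1}(t-1)\ge(t-1)/2$. Since $f(t)=O(\sqrt t)$, this forces $t\le K_N(\tau_0+\sum_{a<N}\tau_a+\Delta^{-4})$, which proves the first.

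(b) By (a), the request process is itself a regular algorithm for the zero budget. Lemma 3.4 gives the lower bound in (11).

A request of $a<N$ in a round $t>\tau_0$ implies $\Lambda_a(n_a(t-1))\le f(t)$. This follows from $I_a(t)\ge\mu_N$ if $\hat\mu_a<\mu_N$, and otherwise $\Lambda_a\le0$. Consequently, $n_a(t)\le\nu_a(f(t))$ whenever $\nu_a(f(t))\ge\tau_0$, since request number $\nu_a(f(t))+1$ would violate this implication. The steps of $\Lambda_a$ are bounded, so $\nu_a(f(t))\ge\tau_0$ once $\log t\ge K\tau_0$. Now (6) gives the upper bound in (11).

Finally, $L_t=N$ for $t>\tau$. Together with (8) and (11), this shows that eventually every arm has at least $(\log t)/K$ past requests. Hoeffding's inequality, summed over these sample sizes, gives the claim about the estimates. ∎

**Regularity.** A round with $J_t=L_t=N$ has no regret. Any other round contributes at most $2$, since additional observations are made only if $c<1$. Thus $R(t)\le2\mathbb E[\tau+D_{N-1}(t)]$, and Lemma 3.6(a) gives regularity.

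**The initial rounds.** Choose a random round $t_*$, with $\mathbb E\log t_*\le K$, from which (7) and Lemma 3.6(b) hold. We may also require $t_*$ to exceed any fixed constant. The number of rounds before $t_*$ with a suboptimal play or an additional observation is at most
$$\Xi_0=\tau+D_{N-1}(t_*).$$
By (8) and (11), $\mathbb E\Xi_0\le K$.

Let $i(j)$ be the number of arms with mean strictly below $\mu_j$. We have $(\log t)^{-1/3}=o(1/\ell(t))$ and $1/\ell(t)\to0$. We may therefore assume the following whenever $t\ge t_*$ and $J_t=j$.

- Step 3 is reached if $\Delta_j>c$. It is not reached if $\Delta_j<c$ or $j=N$.
- If Step 3 is reached, then $\mathcal Q_t=\{1,\dots,i(j)\}$ and
$$C_{i(j)}+\frac{i(j)}{2\ell(t)}\le\rho_t\le C_{i(j)}+\frac{2N}{\ell(t)}\le C_{i(j)+1}-\frac N{\ell(t)}.\tag{12}$$

The last sum in (1) is then at most $K$. Also, $O_a\le n_a+\tau$ for $a<N$, so (8) and (11) give
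$$\mathbb EO_a(T)\le\log T/d_a+K\ell(T).\tag{13}$$

**Plays of the $k$ worst arms.** Fix $k$ with $\delta_k>0$, so that $\Delta_k>c$ and $\mu_k<\mu_{k+1}$. Fix a finite $T\le H$. If no arm $j\le k$ is played in $[t_*,T]$, then $A_{\le k}(T)\le\Xi_0$. Otherwise, let $t_1$ be the last round of such a play. Test (4) failed in that round, so for some integer $u\in[t_1,H]$,
$$F(t_1)+1+(k-1)\ell(t_1)^3+\rho_{t_1}\log(u/t_1)>b(u).\tag{14}$$

We claim that *no arm $j>k$ is additionally observed in $[t_*,t_1]$.* Suppose otherwise, and let $t_0<t_1$ be the last round of such an observation. Then $|\mathcal Q_{t_0}|\ge k$, and test (4) succeeded for the same $u$:
$$F(t_0)+k\ell(t_0)^3+\rho_{t_0}\log(u/t_0)\le b(u).$$
Write $\ell_0=\ell(t_0)$, $\ell_1=\ell(t_1)$ and $x=\log(t_1/t_0)$. By (12), $\rho_{t_0}\ge C_k+k/(2\ell_0)\ge\rho_{t_1}$. Subtracting the last display from (14) gives
$$F(t_1)-F(t_0)+1>\ell_0^3-(k-1)(\ell_1^3-\ell_0^3)+\Big(C_k+\frac k{2\ell_0}\Big)x .$$
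On the other hand, only arms $j\le k$ use the budget in $(t_0,t_1]$. By (7) and (11),
$$F(t_1)-F(t_0)\le D_k(t_1)-D_k(t_0)\le\Big(C_k+\frac k{8\ell_0}\Big)x+K\ell_0^2+K\ell_1 .$$
Combining the two bounds,
$$\ell_0^3+\frac{3x}{8\ell_0}<K\ell_0^2+K(\ell_1^3-\ell_0^3).$$
The derivative of $\lambda(s)^3$ is $o(1/\lambda(s))$. So, if $t_*$ exceeds a suitable constant, then $K(\ell_1^3-\ell_0^3)\le x/(4\ell_0)$ and $K\ell_0^2\le\ell_0^3$. This is a contradiction, and the claim follows.

In $[t_*,t_1]$, an arm $j\le k$ is played only when it is requested. By the claim, every additional observation in this interval serves a request of such an arm. Hence $A_{\le k}(T)\le D_k(t_1)-F(t_1)+2\Xi_0$. Using (11) and (14), we obtain
$$A_{\le k}(T)\le S_k(\log t_1)+\rho_{t_1}\log(u/t_1)-b(u)+K\ell(t_1)^3+\Xi.\tag{15}$$

**Proof of (i).** By (7) and (12),
$$S_k(\log u)\ge S_k(\log t_1)+\rho_{t_1}\log(u/t_1)-K\ell(t_1)^2 .$$
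Substituting in (15) and letting $T$ increase to $H$ gives
$$A_{\le k}(H)\le\sup_{u\le H}\big(S_k(\log u)-b(u)+K\ell(u)^3\big)^++\Xi.\tag{16}$$
By Lemma 3.5, $\mathbb EA_{\le k}(H)\le\Psi_k(H)+K\log^3(2+\Psi_k(H))$. Insert this and (13) in (1), and absorb the errors as at the end of Section 3.3.

**Proof of (ii).** By (12), we may enlarge $t_*$ so that $\rho_{t_1}\le B_0$. Then $\rho_{t_1}\log(u/t_1)-b(u)\le B_1-b(t_1)$. Since $t_1\le T$, inequality (15) gives (16) with $T$ in place of $H$. We conclude as in (i).

**Proof of (iii).** We show, by induction over the indices $k$ with $\delta_k>0$, that
$$\limsup_{T\to\infty}\mathbb EA_{\le k}(T)/\log T\le(C_k-B)^+ .$$
Let $i=i(k)$. Either $i=0$ or $\delta_i>0$.

If $C_i\ge B$, use $A_{\le k}\le A_{\le i}+\sum_{i<a\le k}O_a$, the induction hypothesis and (13).

If $C_i<B$, fix $B'\in(C_i,B)$. There is $B''$ with $b(u)\ge B'\log u-B''$ for all $u$, and we may enlarge $t_*$ so that $\rho_{t_1}\le B'$. Then (15) gives
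$$A_{\le k}(T)\le\sup_{s\le\log T}(S_k(s)-B's)+|B''|+K\ell(T)^3+\Xi .$$
The right side has mean $(C_k-B')^+\log T+O(\sqrt{\log T})$. Letting $B'\uparrow B$ completes the induction. Part (iii) now follows from (1) and (13). ∎

## 4 BOUNDED REGRET

If $c>0$, Theorem 3.1 forces logarithmic regret. In this section, we take $c=0$.

### 4.1 A Series Test

For $t\ge2$ and $n\ge1$, define the normalized surplus of the budget and its block minima by
$$h(t)=\frac{(b(t)-C\log t)^+}{\sqrt{V\log t}},\qquad h_n=\min\{h(t):\sqrt n\le\log\log t<\sqrt{n+1}\}.$$

**Theorem 4.1.** *For every instance $\boldsymbol\mu$ and every budget function, the following are equivalent:*

*i) some regular algorithm has bounded regret on $\boldsymbol\mu$;*

*ii) KL-UCB-PL with $H=\infty$ has bounded regret on $\boldsymbol\mu$;*

*iii) $\displaystyle\sum_{n\ge1}\frac1{\sqrt n}\exp\Big(\frac{\sqrt n-h_n^2}2\Big)<\infty$.*

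*If $h(t)$ is nondecreasing for large $t$, these conditions are also equivalent to*
$$\sum_{t\ge2}\frac{e^{-h(t)^2/2}}{t\sqrt{\log t}}<\infty.\tag{17}$$

For example, suppose that for large $t$,
$$b(t)=C\log t+\sqrt{V\log t\,(\log\log t+\kappa\log\log\log t)}.$$
Then these conditions hold exactly when $\kappa>2$.

The budget $C\log t$ fails the test. The next result, proved in Appendix B, therefore shows that regularity cannot be replaced by uniform goodness in Theorems 3.1 and 4.1.

**Proposition 4.2.** *For $b(t)=B\log t$, there is a uniformly good algorithm with bounded regret on every instance with $C\le B$.*

### 4.2 Proof of Theorem 4.1

Conditioning on $Y_1,\dots,Y_k$ and using Jensen's inequality gives $\Psi_k\le\Psi_{N-1}$. Also, $\delta_{N-1}=\Delta>0$. By Theorems 3.1 and 3.2, conditions (i) and (ii) are thus each equivalent to the finiteness of $\Psi:=\Psi_{N-1}(\infty)$.

Let $s_n=e^{\sqrt n}$, and let $w_n$ be the $n$-th term in (iii). Let $x_n\in[s_n,s_{n+1})$ be the logarithm of a round attaining $h_n$. For $z\ge1/2$, we use the standard estimates
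$$\mathbb P(G>z)\asymp z^{-1}e^{-z^2/2},\qquad\mathbb E(G-z)^+\asymp z^{-2}e^{-z^2/2}.$$

Suppose that $h_n^2<\sqrt n/2$ infinitely often. Along these indices, both $w_n$ and the lower bound $\sqrt{Vx_n}\,\mathbb E(G-h_n)^+$ on $\Psi$ tend to infinity. We may therefore assume that $h_n^2\ge\sqrt n/2$ for all large $n$, and consider only such $n$.

**Convergence.** Let $Z_n$ be the maximum in (2), for $k=N-1$, restricted to $\log t\in[s_n,s_{n+1})$. For $1\le z\le\min(h_n,2n^{1/4})$, the reflection principle gives
$$\mathbb EZ_n\le2\sqrt{Vs_{n+1}}\;\mathbb E\Big(G-z\sqrt{s_n/s_{n+1}}\Big)^+\le Kz^{-2}e^{(\sqrt n-z^2)/2}.\tag{18}$$
Here we used $s_n/s_{n+1}\ge1-1/(2\sqrt n)$. The largest allowed $z$ gives $\mathbb EZ_n\le K(w_n+e^{-3\sqrt n/2})$. So (iii) implies $\Psi<\infty$.

**Divergence.** Suppose that $\sum w_n=\infty$. Discard the indices with $h_n>2n^{1/4}$, which contribute a finite sum. For the others, set
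$$E_n=\{W(x_n)>(h_n+1/h_n)\sqrt{x_n}\},\qquad y_n=\frac{\sqrt{Vs_n}}{2n^{1/4}}.$$
The sequence $y_n$ is increasing, and $y_n\mathbb P(E_n)\asymp w_n$. On $E_n$, the supremum defining $\Psi$ is at least $y_n$.

We need a bound on pairwise intersections. Let $G'=rG+\sqrt{1-r^2}\,G''$, where $G''$ is an independent standard normal variable and $0\le r<1$. Let $0<z\le z'$. If $G>z$ and $G'>z'$, then
$$G>z+(1-r)z'/2\quad\text{or}\quad\sqrt{1-r^2}\,G''>(1-r)z'/2 .$$
Since $\mathbb P(G>z+x)\le e^{-zx}\mathbb P(G>z)$ for $x\ge0$, it follows that
$$\mathbb P(G>z,\ G'>z')\le2e^{-(1-r)zz'/16}\,\mathbb P(G>z).$$

For $E_n$ and $E_m$ with $m\ge n+2$, the correlation and the thresholds satisfy
$$r=\sqrt{x_n/x_m}\le e^{-(m-n)/(8\sqrt m)},\qquad zz'\ge(nm)^{1/4}/2 .$$
Up to an absolute constant, $(1-r)zz'$ is thus at least $\min(\sqrt m,m-n)$ when $m\le2n$, and at least $m^{1/4}$ when $m>2n$. So there is an absolute $\eta>0$ such that
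$$\mathbb P(E_n\cap E_m)\le\epsilon_{m-n}\max\{\mathbb P(E_n),\mathbb P(E_m)\},\qquad\epsilon_j=2e^{-\eta j^{1/4}}.$$

Choose $M\ge2$ with $\sum_{j\ge1}\epsilon_{jM}\le1/4$, and a residue class modulo $M$ on which the remaining series diverges. For any finite set of remaining indices in this class,
$$\Psi\ge\mathbb E\max_ny_n\mathbf 1_{E_n}\ge\sum_ny_n\mathbb P(E_n)-\sum_{n<m}y_n\mathbb P(E_n\cap E_m)\ge\frac12\sum_ny_n\mathbb P(E_n).$$
The last step uses $y_n\mathbb P(E_n\cap E_m)\le\epsilon_{m-n}\big(y_n\mathbb P(E_n)+y_m\mathbb P(E_m)\big)$. Hence $\Psi=\infty$.

**Monotone case.** The sum of $1/(t\sqrt{\log t})$ over the $n$-th block is of order $n^{-1/2}e^{\sqrt n/2}$, and consecutive values of this quantity are comparable. For large $n$, we have $h_n\le h(t)\le h_{n+1}$ on that block. Thus (iii) and (17) are equivalent. ∎

## 5 APPLICATIONS

We now evaluate $\Phi$ for specific budgets. Each formula below holds for KL-UCB-PL and is a lower bound for every regular algorithm. We use $H=\infty$, except in (a) with $B\le C_{N-2}$, where we use $H=T$.

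**Corollary 5.1.** *Fix an instance. Let $c\ge0$ in (a), and $c=0$ in (b)–(d).*

*(a) If $b(t)=B\log t$ and $r(B)$ is the constant in Theorem 3.2(iii), then*
$$R(T)=r(B)\log T+\sum_{1\le k<N:\ C_k=B}\delta_k\sqrt{\frac{2V_k\log T}\pi}+O\big((\log\log T)^3\big).$$

*(b) If $b(t)=C\log t+\gamma\sqrt{V\ell(t)\log t}$ with $0<\gamma<1$, then $R(T)=(\log T)^{(1-\gamma^2)/2+o(1)}$. The regret is still unbounded for $\gamma=1$, and is bounded for $\gamma>1$.*

*(c) If $b(t)=(C+\varepsilon)\log t$, then as $\varepsilon\downarrow0$,*
$$R(\infty)=\frac{\Delta V}{2\varepsilon}+O\big(\log^3(1/\varepsilon)\big).$$

*(d) If $b(t)=\varepsilon t$, then as $\varepsilon\downarrow0$,*
$$R(\infty)=\sum_{a<N}\frac{\Delta_a}{d_a}\log\frac1\varepsilon+O\big((\log\log(1/\varepsilon))^3\big).$$

*Proof.* By Theorems 3.1 and 3.2, it suffices to estimate the $\Psi_k$. The largest oscillation of $W$ over the intervals $[\log t,\log(t+1)]$ has a finite fourth moment, since $\sum t^{-2}<\infty$. In (a) and (c), we may therefore replace $\log t$ by a continuous variable at a cost of $O(1)$.

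(a) If $C_k\ne B$, then (5), with time reversed when $C_k>B$, gives $\Psi_k(T)=(C_k-B)^+\log T+O(1)$. If $C_k=B$, the reflection principle gives $\Psi_k(T)=\sqrt{2V_k\log T/\pi}+O(1)$.

(b) Since $b(t)\ge C\log t$, identity (5) gives $\Psi_k(\infty)\le K$ for $k<N-1$. For $k=N-1$, the lower bound follows by taking $t=T$ in (2). The upper bound follows by summing (18), with $z=\gamma n^{1/4}$, over $\gamma^{-4}\le n\le(\log\log T)^2$. The cases $\gamma\ge1$ follow from (17).

(c) Again $\Psi_k(\infty)\le K$ for $k<N-1$, and (5) gives $\Psi_{N-1}(\infty)=V/(2\varepsilon)+O(1)$.

(d) Put $s_0=\log(1/\varepsilon)$. Taking $t=\lceil1/\varepsilon\rceil$ gives $\Psi_k(\infty)\ge C_ks_0-2$. Conversely,
$$\Psi_k(\infty)\le1+C_ks_0+\mathbb E\sup_{s\ge0}\big(S_k(s)-S_k(s_0)-e^{s-s_0}\big).$$
The last term is at most $K$, by (5) applied on each side of $s_0$. Finally, $\sum_k\delta_kC_k=\sum_a\Delta_a/d_a$. ∎

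Formula (c) has the form of Kingman's heavy-traffic formula [11], with the budget acting as the service capacity of a queue.

In (b), inequality (16) and the law of the iterated logarithm show that, for every $\gamma>0$, KL-UCB-PL almost surely plays suboptimal arms only finitely often. For $0<\gamma\le1$, the expected number of these plays is nevertheless infinite.

The variance term can be large at practical horizons. For the synthetic instance $\boldsymbol\mu=(0.59,0.64,0.67,0.68,0.78,0.85)$ of [16], we have $C\approx92$ and $V\approx8100$. At $T=10^6$, the fluctuation scale $\sqrt{V\log T}$ is about a quarter of the critical budget $C\log T$.

## 6 CONCLUSION

We determined the optimal regret of regular algorithms for Bernoulli bandits with any budget of additional observations, up to a polylogarithm of that regret. This yields an exact test for bounded regret and describes the transition from logarithmic to bounded regret.

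Three questions remain. Our lower and upper error terms have different powers of the logarithm. Their constants depend on the instance in a way that we have not quantified. Finally, outside the budgets of Theorem 3.2(ii), the sharp upper bound is proved only at the planning horizon, and we have not determined what can be achieved at all horizons simultaneously.

## APPENDIX A: PROOF OF LEMMA 3.3

We follow the method of [3] and use the theorem of Komlós, Major and Tusnády [12]. Let $\xi_i$ be i.i.d. and centered, with variance $\sigma^2>0$ and a moment generating function that is finite near zero. On an extension of the probability space, there is a standard Brownian motion $W$ such that, for all $n\ge1$ and $x>0$,
$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}\xi_i-\sigma W(j)\Big|>\kappa_1\log n+x\Big)\le\kappa_2e^{-\kappa_3x}.$$
The positive constants $\kappa_i$ depend only on the law of $\xi_1$.

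We carry out the construction independently for each arm and drop the index $a$. First couple $\Lambda$ with a Brownian motion $U$ of drift $d$ and variance $v$. Let $\Gamma(x)=\inf\{y:U(y)>x\}$. The increments $\Gamma(j)-\Gamma(j-1)$ are i.i.d. inverse Gaussian variables. They have mean $1/d$, variance $v/d^3$, and a moment generating function that is finite near zero. A second application of the theorem couples them with a process $Y$ of the required law.

For a large constant $K_1$, put $\varepsilon_m=K_1\log m$. Outside an event of probability $Km^{-3}$, we have
$$\Gamma(2m)\le\frac{3m}d,\qquad\sup_{y\le3m/d}|\Lambda(\lfloor y\rfloor)-U(y)|<\varepsilon_m,\qquad\sup_{x\le2m}|\Gamma(x)-Y(x)|\le\varepsilon_m .$$
To pass from integer to real arguments, we used the monotonicity of $\Gamma$ and Gaussian bounds on the oscillations of $U$ and $Y$ over unit intervals. These inequalities imply
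$$\Gamma(x-\varepsilon_m)\le\nu(x)\le\Gamma(x+\varepsilon_m)\quad\text{for }\varepsilon_m\le x\le2m-\varepsilon_m .$$
Outside a further event of probability $Km^{-3}$, the process $Y$ oscillates by at most $K\log m$ on every subinterval of $[0,2m]$ of length $\gamma\lambda(m+1)+\varepsilon_m$. For large $m$, this proves (6) for all $s\in[m,m+1]$, so (6) holds eventually.

For (7), apply (5) to both signs of the increments of $Y(s)-s/d$ after time $m$. Outside an event of probability $Km^{-3}$,
$$\Big|Y(s')-Y(m)-\frac{s'-m}d\Big|\le\frac{s'-m}{8\lambda(m+1)}+K\lambda(m)^2\quad\text{for all }s'\ge m.$$
The triangle inequality gives (7) for $s\in[m,m+1]$. Finally, (8) follows directly from (5). ∎

## APPENDIX B: PROOF OF PROPOSITION 4.2

Run Step 1 with $f(t)=\log t-(\log t)^{2/3}$. If $J_t\ne L_t$ and a unit of budget is available, play $L_t$ and observe $J_t$. Otherwise, play $J_t$. Constants below may also depend on $B$.

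Put $q=\mu_N-\Delta/4$. By compactness, there is $\eta>0$ with $KL(x\|\mu_N)\ge(1+\eta)KL(x\|q)$ for all $x\in[0,q]$. By (10), applied on dyadic blocks, the last round with $I_N(t)<q$ has finite mean. Use this round in place of $\tau_0$ in the proof of Lemma 3.6(a). We obtain $\mathbb E\tau<\infty$ and $D_{N-1}(t)\le K\log t+\Xi$ for all $t$. Thus the algorithm is uniformly good.

For $t>\tau$, we have $n_N(t-1)\ge(t-1)/N$. By Hoeffding's inequality, eventually $I_N(t)\ge\hat\mu_N\ge\mu_N-t^{-1/3}$. A request of $a<N$ then implies that the log-likelihood ratio of $\mu_a$ against $\mu_N-t^{-1/3}$ is at most $f(t)$. Since eventually $n_a(t)\le K\log t$, it also implies $\Lambda_a(n_a(t-1))\le f(t)+1$.

The number of requests of $a$ made before this implication takes effect has finite mean. The argument of Lemma 3.6(b), followed by Hoeffding's inequality, therefore gives, eventually,
$$n_a(t)\le\nu_a(f(t)+1)\le\frac{\log t-\frac12(\log t)^{2/3}}{d_a}.$$
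At most $B\log\tau$ units of budget are spent by round $\tau$. If $C\le B$, then eventually every request of a suboptimal arm satisfies
$$F(t-1)+1\le B\log\tau+D_{N-1}(t)\le B\log t .$$
So eventually only arm $N$ is played. The number of earlier suboptimal plays has finite mean, because $\mathbb E\tau<\infty$ and $D_{N-1}(t)\le K\log t+\Xi$. ∎
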